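# The Implicit Baseline Hazard in the Cox Proportional Hazards Cure Model: A Threshold at Hazard Ratio Two

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the Cox proportional hazards (PH) cure model, the baseline hazard that is profiled out of the likelihood is known only through an implicit equation. We ask whether this equation determines it, and how the resulting regression estimator behaves, when lifetimes are continuous and follow-up is sufficient. For categorical latency covariates and conditionally independent censoring, both answers depend only on the hazard ratio $\kappa>1$ between the two groups of lowest risk. The population equation always has exactly one solution. The sample equation has a unique solution with probability tending to one if and only if $\kappa\ge2$. The profile likelihood estimator, with no zero-tail constraint, is asymptotically normal if and only if $\kappa\le2$. For $\kappa>2$ we find its limit, which is biased and not normal. In a two-arm example with $\kappa=3$, the bias is 1.2 standard errors.

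## 1. Introduction

The Cox PH cure model of Kuk and Chen (1992) joins a logistic regression for being uncured to a Cox regression for the lifetimes of the uncured. Peng and Dear (2000) and Sy and Taylor (2000) fitted it by the EM algorithm. Implementations such as SMCURE (Cai et al., 2012) add the zero-tail constraint of Taylor (1995), which declares everyone censored after the last event to be cured.

Fang, Li and Sun (2005) and Lu (2008) studied asymptotic normality of the maximum likelihood estimator. The usual theory, including Lu's, keeps the baseline cumulative hazard bounded. Under sufficient follow-up this forces the lifetime distribution to have an atom at its endpoint. Musta, Patilea and Van Keilegom (2022) pointed out that this is unrealistic. They proved consistency of their presmoothing estimator without the atom, and left its limit distribution open.

Mohammad, Hirose, Surya and Yao (2019) worked with the profile likelihood itself and stated no zero-tail constraint. They stressed that the profiled hazard is an implicit function, and gave a normal limit for the regression estimator. Earlier results on such implicit functions are local. Slud and Vonta (2004) treated two-sample transformation models in a neighbourhood of the true baseline. Hirose (2016) proved local existence, uniqueness and differentiability when the defining map has a derivative of norm less than one. In the setting below, the linearized map has the eigenvalue one.

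We therefore ask: *when follow-up is sufficient and there is no terminal atom, is the implicit function a function, and does it lead to a normal limit?* The answer changes at $\kappa=2$.

| Hazard ratio | Solutions of the implicit equation | Limit of the regression estimator |
|---|---|---|
| $1<\kappa<2$ | more than any given number, with probability bounded away from zero | normal, efficient covariance |
| $\kappa=2$ | eventually one | normal, efficient covariance |
| $\kappa>2$ | eventually one | biased, not normal |

To our knowledge, neither transition has been noticed in this model. The number two has the same origin as in endpoint estimation, where a density vanishing like $x^{\kappa-1}$ has finite Fisher information for its endpoint exactly when $\kappa>2$ (Hall, 1982; Smith, 1985). Our non-normal limit is related to the boundary limits of Self and Liang (1987), modified as by the logarithmic penalty of Chung et al. (2013). The consistency proof follows the scheme of Murphy (1994). Solving the likelihood equations directly, in place of EM, is an idea found in Slud and Vonta (2004).

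Section 2 sets out the model and Section 3 states the theorems. Section 4 works out a two-arm trial, and Section 5 discusses the scope of the results. The longer proofs are in the Supplementary Material.

## 2. Cox PH Cure Model

Let $V=1$ for an uncured subject and $V=0$ otherwise. Given covariates $(W,Z)$, let
$$p=\Pr(V=1\mid W,Z)=\frac{e^{b^\top W}}{1+e^{b^\top W}},\qquad r=e^{\beta^\top Z},$$
and let an uncured subject have cumulative hazard $r\Lambda(t)$. Put $\theta=(b,\beta)\in\mathbb R^m$. With $u=e^{-\Lambda(t)}$, the probability of being event-free at time $t$ is
$$F(\theta,u)=1-p+pu^r,\qquad\text{with derivative } F_u=pru^{r-1}.$$
We observe $n$ independent copies of $(T,\delta,W,Z)$, where $T$ is the minimum of the lifetime and a censoring time $T_c$, and $\delta$ is the event indicator. The true parameter is $(\theta_0,\Lambda_0)$.

**Assumptions:**

**A1:** $\theta_0$ is interior to a compact set $\Theta$. The vector $W$ is bounded, its first component is 1, and $EWW^\top$ is nonsingular. The vector $Z$ takes finitely many values and has nonsingular covariance.

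**A2:** $\Lambda_0$ is finite and continuous on $[0,\tau)$, $\Lambda_0(0)=0$, and $\Lambda_0(t)\to\infty$ as $t\uparrow\tau<\infty$. Given $(W,Z)$, the time $T_c$ is independent of $V$ and the lifetime, and $\Pr(T_c\ge\tau\mid W,Z)>0$ almost surely.

**A3:** Among the values of $Z$, exactly one minimizes $\beta_0^\top z$.

Translate $Z$ so that this value is $0$. For each $\theta$, divide $r$ by its smallest possible value and absorb the factor into $\Lambda$. This leaves the likelihood unchanged. Then $r\ge1$ always, and $r=e^{\beta^\top Z}$ near $\theta_0$. Define
$$\kappa=\min_{z\ne0}e^{\beta_0^\top z}>1,\qquad \alpha=\kappa-1 .$$

We use the reversed time scale $X=e^{-\Lambda_0(T)}\in[0,1]$, on which $X=0$ means censoring at or after $\tau$. Let $Y=e^{-\Lambda_0(T_c)}$ and $G(x)=\Pr(Y\le x\mid W,Z)$, so that $G(0)>0$. Given the covariates, events have density $G(x)F_u(\theta_0,x)$, and censored observations have measure $F(\theta_0,x)\,dG(x)$.

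Write $P_n$ and $P$ for sample and population means, and $1_x=1\{X\le x\}$. Put
$$N_n(x)=P_n[\delta1_x],\qquad N(x)=P[\delta1_x],\qquad q_0(x)=E[G(x)F_u(\theta_0,x)].$$
The density $q_0$ of $N$ is bounded, nondecreasing and right-continuous, and $q_0(0)>0$.

## 3. Estimation

### 3.1 The EM Algorithm and the Implicit Equation

For step functions $\Lambda$ with jumps at the event times, the log-likelihood is
$$\ell_n(\theta,\Lambda)=\sum_i\Big[\delta_i\big\{\log(p_ir_i\Delta\Lambda(T_i))-r_i\Lambda(T_i)\big\}+(1-\delta_i)\log F_i(\theta,e^{-\Lambda(T_i)})\Big].$$
It tends to $-\infty$ if any jump tends to $0$ or $\infty$. Hence a maximizer $(\hat\theta,\hat\Lambda)$ exists, and $\hat\theta$ maximizes the profile likelihood over $\Theta$.

Let $\gamma(\theta,u)=\delta+(1-\delta)pu^r/F$ be the E-step weight. For fixed $\theta$, the stationary points in $\Lambda$ are the solutions of
$$\Lambda(t)=\sum_{T_i\le t}\frac{\delta_i}{\sum_{T_j\ge T_i}r_j\gamma_j(\theta,e^{-\Lambda(T_j)})}.\tag{3.1}$$
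This is the implicit equation of Mohammad et al. (2019, equations (3.9) and (3.11)).

The right side of (3.1) is increasing in $\Lambda$. Its iterates, started from the weights $\gamma_j=1$ and $\gamma_j=\delta_j$, therefore converge to the least and greatest solutions and bracket every other run. So uniqueness means exactly that the EM iteration for $\Lambda$ has the same limit from every start.

On the reversed scale put $u(x)=\exp\{-\sum_{X_i>x}\delta_i\Delta\Lambda(T_i)\}$ and $u_-=u(X-)$, with $u(0-)=u(0)$. Almost surely no event is tied with another observation. Hence $e^{-\Lambda(T)}=u_-$ at each observation, and (3.1) becomes
$$u(x)=\exp\Big\{-\int_{(x,1]}\frac{dN_n}{R}\Big\},\qquad R(x)=P_n[1_x\,r\gamma(\theta,u_-)].\tag{3.2}$$
The true $u$ is the identity function $\mathrm{id}$. The number $\eta=u(0)=e^{-\Lambda(\infty)}$ is the baseline survival left after the last event. Its true value is zero.

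### 3.2 Score Functions

Let $l(\theta,u)=\delta\log F_u+(1-\delta)\log F$, and define
$$\phi=\partial_\theta l,\qquad s=\partial_ul=\delta\frac{r-1}{u}+(1-\delta)\frac{F_u}{F},\qquad g=\delta+us=r\gamma,\qquad \psi=(1-u)s-\delta .$$
Functions written without arguments are evaluated at $(\theta_0,X)$. Each of these four has the form $f=\delta\Gamma_u/F_u+(1-\delta)\Gamma/F$, where $\Gamma$ is $\partial_\theta F$, $F_u$, $uF_u$ and $(1-u)F_u$ respectively. Integration by parts gives $P[1_xf]=E[G(x)\Gamma(\theta_0,x)]$. In particular,
$$P[1_xs]=q_0(x),\qquad R_0(x):=P[1_xg]=xq_0(x),\qquad P\phi=0,\qquad P\psi=0.\tag{3.3}$$

Let $\mathcal H$ consist of the absolutely continuous $v$ on $[0,1]$ with $v'\in L_2$ and $v(1)=0$. When $\kappa\le2$ we also require $v(0)=0$. Let $\mathcal H_0=\{v\in\mathcal H:v(0)=0\}$. The score for moving $(\theta,u)$ in the direction $(a,v)\in\mathbb R^m\times\mathcal H$ is
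$$S(a,v)=a^\top\phi+s\,v(X)+\delta v'(X).$$
The efficient information $I^*$ is defined by $a^\top I^*a=\inf_{v\in\mathcal H_0}PS(a,v)^2$.

When $\kappa>2$, the information for $\eta$ is
$$J=\min\{PS(a,v)^2:\ a\in\mathbb R^m,\ v\in\mathcal H,\ v(0)=1\}.\tag{3.4}$$
Lemma 3 shows that this minimum is attained at a unique pair $(a_*,v_*)$.

We first show that the population version of (3.2) has no spurious solution.

**Theorem 1:** Under A1–A3, the identity is the only function $u:[0,1]\to[0,1]$ satisfying
$$u(x)=\exp\Big\{-\int_x^1\frac{q_0(y)}{R_u(y)}\,dy\Big\},\qquad R_u(y)=P[1_y\,g(\theta_0,u(X))].$$

**Proof:** The identity is a solution by (3.3). The right side is increasing in $u$, so its iterates from $1$ and from $0$ converge to a greatest and a least solution. It therefore suffices to treat a solution with $u\ge\mathrm{id}$ (upper signs below) or $u\le\mathrm{id}$ (lower signs).

Write $R=R_u$. Since $r\ge1$, we have $dR\ge q_0\,dx$. Hence $R(x)\ge q_0(0)x$, and $R/u$ is nondecreasing. It follows that $u(x)\ge cx$ and $u'/u\le C/x$ for some constants $c,C>0$.

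Put $E_x[\,\cdot\,]=E[p1\{Y\le x\}\,\cdot\,]$ and $e(x)=u(x)^r-x^r$. Let $\tilde\gamma$ be the weight of a censored subject at $u(Y)$. Direct calculation gives $R(x)=E_x[rx^r+r(1-\tilde\gamma)e(Y)]$. Define
$$K(x)=E_x[ru(x)^r]-R(x)=E_x\big[r\{e(x)-(1-\tilde\gamma)e(Y)\}\big].$$
Since $u'/u=q_0/R$,
$$E_x[e'(x)]=Ku'/u,\qquad dK=E_x[re'(x)]\,dx+E[pr\tilde\gamma e(Y);\,Y\in dx].$$

Now $\pm e'$ equals $rx^{r-1}$ times $\pm\{(u/x)^{r-1}u'-1\}$, and the second factor is nondecreasing in $r$. Chebyshev's association inequality gives $\pm E_x[re']\ge\pm\bar rE_x[e']$, where $\bar r(x)=E_x[r^2x^{r-1}]/q_0(x)=1+O(x^\alpha)$. Therefore
$$d(\pm K/u)\ge(\bar r-1)(u'/u)(\pm K/u)\,dx,$$
and the coefficient $(\bar r-1)u'/u$ is integrable on $(0,1)$.

Next, $\pm K(x)\ge E_x[r\{|e(x)|-|e(Y)|\}]$. If $u(0)>0$, this bound tends to zero as $x\downarrow0$. If $u(0)=0$, it is at least $-Cu(x)\Pr(0<Y\le x)$. In both cases $\liminf_{x\downarrow0}\pm K/u\ge0$, so $\pm K\ge0$ throughout.

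Thus $\pm E_x[e(x)]$ is nonnegative and nondecreasing. It vanishes at $x=1$, so $e\equiv0$. ∎

### 3.3 Uniqueness and the Asymptotic Distribution

Let $\Theta_n=\{\theta:|\theta-\theta_0|\le n^{-1/2}\log n\}$. By Theorem 3, this set contains $\hat\theta$ with probability tending to one.

**Theorem 2:** Suppose A1–A3 hold.

1. If $\kappa\ge2$, then almost surely, for all large $n$, equation (3.1) has exactly one solution for every $\theta\in\Theta_n$.
2. If $\kappa<2$, then for every integer $k$,
$$\liminf_{n\to\infty}\Pr\{(3.1)\text{ has at least }k\text{ solutions for every }\theta\in\Theta_n\}>0 .$$

**Theorem 3:** Suppose A1–A3 hold, and let $\hat\eta=e^{-\hat\Lambda(\infty)}$. Then $I^*$ is nonsingular. Let $\mathcal N\sim N(0,I^{*-1})$ and $\xi\sim N(0,1)$ be independent, and put $Q=(\xi+\sqrt{\xi^2+2})/2$.

1. If $\kappa\le2$, then $\sqrt n\,\hat\eta\to0$ in probability and $\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}\mathcal N$.
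2. If $\kappa>2$, then $J>0$, $a_*\ne0$, and
$$\sqrt n\,(\hat\theta-\theta_0,\ \hat\eta)\xrightarrow{D}\big(\mathcal N+a_*Q/\sqrt J,\ \ Q/\sqrt J\big).$$
The first component of this limit has nonzero mean and is not normal.

Sections S2 and S3 prove these theorems.

**Remark:** We have $EQ\approx0.849$ and $EQ^2=1$. The second-moment matrix of the limit in part 2 is therefore exactly $I^{*-1}+a_*a_*^\top/J$, and 72% of the excess is squared bias. A parameter on a boundary would ordinarily give $\max(\xi,0)$ in place of $Q$. Here a jump $\lambda$ enters the likelihood as $\lambda e^{-\lambda}$ rather than $1-e^{-\lambda}$, which acts like an added term $\frac12\log\eta$.

## 4. Application to a Two-Arm Trial

Let $Z\in\{0,1\}$, $W=(1,Z)$ and $\kappa=e^{\beta_0}>2$. Suppose that nobody is censored before $\tau$. Put $e_z=\Pr(Z=z,V=1)$ and
$$w_j=\int_0^1x^{-j}\,\frac{e_0e_1\kappa x^{\alpha}}{e_0+e_1\kappa x^{\alpha}}\,dx .$$

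The score splits orthogonally into a part for the event counts and a part for the event times. In (3.4), the two components of $b$ can cancel the first part without changing the second. In the second part, the direction $v=1-x$ perturbs the log hazard by $-Z/x$, the parameter $\beta$ perturbs it by $a_\beta Z$, and $\mathcal H_0$ adds an arbitrary $h\in L_2$. Hence
$$J=\min_{a_\beta,h}\int_0^1\big\{e_0h^2+e_1\kappa x^\alpha(a_\beta-1/x+h)^2\big\}\,dx=w_2-w_1^2/w_0,$$
attained at $a_\beta=w_1/w_0$. The same calculation gives the efficient information $w_0$ for $\beta$. By Theorem 3,
$$\sqrt{nw_0}\,(\hat\beta-\beta_0)\xrightarrow{D}N(0,1)+\frac{w_1}{\sqrt{w_0w_2-w_1^2}}\,Q,$$
with independent summands.

For $\kappa=3$ and $e_0=e_1$, the vector $(w_0,w_1,w_2)$ is proportional to $(1-\pi/\sqrt{27},\ \log2,\ \pi/\sqrt3)$. The coefficient of $Q$ is then 1.42. The limit has mean 1.21 and second moment 3.03.

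In this example $w_0$ is also the information $I_s^*$ of Mohammad et al. (2019). Their Theorem 4 would give the limit $N(0,1)$, but its proof treats the weights $\gamma$ as bounded away from zero. The example shows that its conclusion can fail under sufficient follow-up.

## 5. Discussion

Under A1–A3, uniqueness of the implicit baseline hazard and asymptotic normality hold together only at $\kappa=2$. The two failures differ in practical weight. For $\kappa<2$, all solutions converge to the truth (Lemma 2), so their multiplicity obstructs the definition of the implicit function but does not affect the limit of $\hat\theta$. For $\kappa>2$, the computation is unambiguous, but the bias remains of the same order as the standard error however large the sample.

The results concern the estimator without the zero-tail constraint. They do not cover continuous latency covariates or a tie for the lowest risk, which includes $\beta_0=0$. We have not evaluated the probabilities in part 2 of Theorem 2.

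## References

Cai, C., Zou, Y., Peng, Y. and Zhang, J. (2012). smcure: An R-package for estimating semiparametric mixture cure models. *Comput. Methods Programs Biomed.* 108, 1255–1260.

Chung, Y., Rabe-Hesketh, S., Dorie, V., Gelman, A. and Liu, J. (2013). A nondegenerate penalized likelihood estimator for variance parameters in multilevel models. *Psychometrika* 78, 685–709.

Fang, H.-B., Li, G. and Sun, J. (2005). Maximum likelihood estimation in a semiparametric logistic/proportional-hazards mixture model. *Scand. J. Statist.* 32, 59–75.

Hall, P. (1982). On estimating the endpoint of a distribution. *Ann. Statist.* 10, 556–568.

Hirose, Y. (2016). On differentiability of implicitly defined function in semi-parametric profile likelihood estimation. *Bernoulli* 22, 589–614.

Kuk, A. Y. C. and Chen, C.-H. (1992). A mixture model combining logistic regression with proportional hazards regression. *Biometrika* 79, 531–541.

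Lu, W. (2008). Maximum likelihood estimation in the proportional hazards cure model. *Ann. Inst. Statist. Math.* 60, 545–574.

Mohammad, K. A., Hirose, Y., Surya, B. and Yao, Y. (2019). Efficient estimation for the Cox proportional hazards cure model. arXiv:1905.08424.

Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Ann. Statist.* 22, 712–731.

Musta, E., Patilea, V. and Van Keilegom, I. (2022). A presmoothing approach for estimation in the semiparametric Cox mixture cure model. *Bernoulli* 28. arXiv:2008.05338.

Peng, Y. and Dear, K. B. G. (2000). A nonparametric mixture model for cure rate estimation. *Biometrics* 56, 237–243.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J. Amer. Statist. Assoc.* 82, 605–610.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley.

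Slud, E. V. and Vonta, F. (2004). Consistency of the NPML estimator in the right-censored transformation model. *Scand. J. Statist.* 31, 21–41.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 67–90.

Sy, J. P. and Taylor, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. *Biometrics* 56, 227–236.

Taylor, J. M. G. (1995). Semi-parametric estimation in failure time mixture models. *Biometrics* 51, 899–907.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

# Supplementary Material

Throughout, A1–A3 hold, $\|\cdot\|$ is the supremum norm, and $c,C$ are positive constants. We use the following standard facts (van der Vaart and Wellner, 1996; Shorack and Wellner, 1986).

- Functions of $X$ with uniformly bounded size and variation form a Donsker class, also after multiplication by a fixed bounded function.
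- Over a VC class with envelope $f$, we have $E\sup|P_n-P|\le C(Pf^2/n)^{1/2}$.
- For $0<\nu<1/2$,
$$\sup_x\frac{|N_n(x)-N(x)|}{x^\nu}=O_p(n^{-1/2}),\qquad \sup_x\frac{x}{N_n(x-)+1/n}=O_p(1).\tag{S.1}$$

The second bound in (S.1) follows from $\max_k nU_{(k)}/k=O_p(1)$ for uniform order statistics. Note also that $P[\delta1\{Z\ne0\}X^{-j}]$ is finite exactly when $j<\kappa$.

## S1. Lemmas with Proofs

Given $\theta$ and $\eta>0$, define a step function $u$, called a *path*, as follows. Start from $u(0)=\eta$, and at each event point $x$ set
$$u(x)=u(x-)e^{\lambda},\qquad \lambda=\frac1{nR(x)},\qquad R(x)=P_n[1_xg(\theta,u_-)].$$
This recursion is explicit and continuous in $\eta$. The solutions of (3.2) are precisely the paths with $u(1)=1$. Put $q=R/u$ and, at event points, $\omega=1-(1-e^{-\lambda})/\lambda$.

**Lemma 1:** With $\mu(x)=P_n[1_x\delta\omega/u_-]$, every path satisfies
$$u(x)=\eta+\int_{(0,x]}\frac{1-\omega}{q}\,dN_n,\qquad q(x)=\mu(x)+P_n[1_xs(\theta,u_-)].\tag{S.2}$$
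Also $P_n[\delta\omega]\le(1+\log n)/n$, and for $x<y$,
$$n\{\mu(y)-\mu(x)\}=(\tfrac12+\vartheta)\{1/u(x)-1/u(y)\},\qquad 0\le\vartheta\le\tfrac1{12}\max\lambda.\tag{S.3}$$
Almost surely, for large $n$ and all $\theta\in\Theta$, every path with $\eta\le1$ has $q\ge c$ and $\max\lambda\le C/(n\eta)$. Every solution also has $q\le C$, $\eta\ge c/n$, and
$$\mu(1)+P_n\psi(\theta,u_-)=0.\tag{S.4}$$

**Proof:** At an event, $u$ jumps by $u(1-e^{-\lambda})=(1-\omega)/(nq)$, and $q$ jumps by
$$\frac{Re^{-\lambda}-(R-r/n)}{u_-}=\frac{r-1+\omega}{nu_-}.$$
A censored observation adds $s/n$ to $q$. This proves (S.2), and shows that $q$ is nondecreasing.

At the $k$th smallest event point, $\lambda\le1/k$ and $\omega\le\lambda/2$. This gives the bound on $P_n[\delta\omega]$. The ratio of $\omega/u_-$ to $1/u_--1/u$ is $(1-e^{-\lambda})^{-1}-\lambda^{-1}\in[\frac12,\frac12+\frac\lambda{12}]$, which gives (S.3).

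For $\eta\le1$ we have $q\ge q(0)\ge P_n[p1\{X=0,r=1\}]\ge c$, and hence $R\ge c\eta$. For a solution, $q(1)=R(1)=P_n[\delta+u_-s(\theta,u_-)]\le C$. Comparing this with (S.2) gives (S.4). Finally, $\mu(1)\le C$ and (S.3) give $\eta\ge c/n$. ∎

By (S.2), $u(x-)\ge\eta+N_n(x-)/\{2q(1)\}$. So (S.1) shows that, for paths with $\eta\ge c/n$ and $q(1)=O_p(1)$,
$$x+\eta\le O_p(1)\,u(x-)\quad\text{uniformly in }x.\tag{S.5}$$

**Lemma 2:** Almost surely, any sequence of solutions at parameters $\theta_n\to\theta_0$ satisfies $\|u-\mathrm{id}\|\to0$, $\|q-q_0\|\to0$ and $n\eta\to\infty$. Moreover, $\hat\theta\to\theta_0$ almost surely.

**Proof:** Consider solutions at any $\theta_n\to\theta$. By Helly's theorem and (S.2), along a subsequence $q$ converges almost everywhere to some $\bar q\in[c,C]$, and $u$ converges uniformly to a function $\bar u$ with $\bar u'=q_0/\bar q$.

If $\theta=\theta_0$, the Glivenko–Cantelli theorem lets us pass to the limit in (3.2). Theorem 1 then gives $\bar u=\mathrm{id}$. Hence $q=R/u\to q_0$ uniformly on each $[x_0,1]$ with $x_0>0$. Also $q(0)\to q_0(0)$ by (S.2). Monotonicity of $q$ and right-continuity of $q_0$ give $\|q-q_0\|\to0$. Since $\mu(x_0)\le q(x_0)-q(0)$, (S.3) gives $\limsup1/(2n\eta)\le q_0(x_0)-q_0(0)$. Letting $x_0\downarrow0$ shows that $n\eta\to\infty$.

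For any solution,
$$\frac{\ell_n}{n}+(P_n\delta)\log n=P_n[l(\theta_n,u_-)-\delta\log q(X)]+\frac{\log\eta}{n}.$$
The terms $\delta(r-1)\log u_-$ are uniformly integrable, because $P_n[\delta(r-1)/u_-]\le q(1)\le C$. Hence the right side tends to $P[l(\theta,\bar u(X))+\delta\log\{\bar u'(X)/q_0(X)\}]$.

Compare $(\hat\theta,\hat u)$ with a solution at $\theta_0$. Any limit point $(\theta,\bar u)$ defines a law for the observations whose expected log-likelihood is at least that of $P$. The two laws therefore coincide, so
$$p_\theta r_\theta\,\bar u(x)^{r_\theta-1}\bar u'(x)=p_{\theta_0}r_{\theta_0}x^{r_{\theta_0}-1}\quad\text{almost everywhere}.$$
Recall that $c\le\bar u'\le C$. Letting $x\downarrow0$ with $Z\neq0$ shows that $\bar u(0)=0$. Then $\bar u(x)\asymp x$, so $r_\theta=r_{\theta_0}$. Integrating over $x$ gives $p_\theta=p_{\theta_0}$. By A1, $\theta=\theta_0$. ∎

We now describe the linearized equations. Let $\mathcal D$ be the space of bounded Borel functions on $[0,1]$, and $\mathcal D_0$ the subspace vanishing at 0. For a direction $(a,v)$, write $\dot f=(\partial_\theta f)a+(\partial_uf)v(X)$ and $\dot R(x)=P[1_x\dot g]$. Define
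$$\mathcal Af(x)=x\int_x^1\frac{f(y)\,dy}{q_0(y)y^2},\qquad \mathcal Af(0)=\frac{f(0)}{q_0(0)},$$
$$L(a,v)=(L_1,L_2)(a,v)=(-P\dot\phi,\ v-\mathcal A\dot R).$$

For bounded $h$ vanishing near 0, put $S_h=g\int_X^1h(y)\,dy/y-\delta h(X)$. This equals $S(0,\tilde v)$ for $\tilde v(x)=x\int_x^1h(y)\,dy/y\in\mathcal H_0$, and it has mean zero by (3.3). Let $h_x(y)=x1\{y>x\}/\{yq_0(y)\}$, $\sigma_x=S_{h_x}$ and $\sigma=(\phi,(\sigma_x)_{0\le x\le1})$. The family $(\sigma_x)$ is bounded, Donsker and continuous in $L_2(P)$, and $\sigma_0=0$.

Finally, let $\mathcal T$ be the closure of $S(\mathbb R^m\times\mathcal H_0)$ in $L_2(P)$.

**Lemma 3:**

(i) For $v\in\mathcal H$ we have $L(a,v)=P[\sigma S(a,v)]$. If $\kappa>2$, also $-P\dot\psi=P[\psi S(a,v)]$.

(ii) $L$ maps $\mathbb R^m\times\mathcal D$ into $\mathbb R^m\times\mathcal D_0$, and its restriction $L_0$ to $\mathbb R^m\times\mathcal D_0$ has a bounded inverse. The kernel of $L$ is spanned by a pair $(a_*,v_*)$ with $v_*$ continuous and $v_*(0)=1$. Likewise $L_2(0,\cdot)$ is invertible on $\mathcal D_0$, and its kernel is spanned by a continuous $v_\circ$ with $v_\circ(0)=1$.

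(iii) If $\kappa>2$, then $S_*=S(a_*,v_*)$ is the residual of $\psi$ after projection on $\mathcal T$, and $(a_*,v_*)$ is the unique minimizer in (3.4). Moreover,
$$J=-P\dot\psi(a_*,v_*)>0,\qquad P\dot\psi(0,v_\circ)<0,\qquad a_*\ne0.$$

**Proof:** (i) Write $S=S(a,v)$. Let $f$ be $\phi$ or $g$, or $\psi$ if $\kappa>2$, and take its $\Gamma$ from Section 3.2. Then $(\dot f+fS)F=\dot\Gamma$ when $\delta=0$, and $(\dot f+fS)F_u=d\dot\Gamma/dx$ when $\delta=1$. Since $\dot\Gamma$ is absolutely continuous on $[0,1]$, integration by parts gives
$$P[1_x(\dot f+fS)]=E[G(x)\dot\Gamma(x)].$$
For $\phi$ and $\psi$ we have $\dot\Gamma(1)=0$, which proves the claims about them.

For $g$, the right side is $q_0(v-xv')+x\,\frac{d}{dx}P[1_x\delta S]$. Multiplying by $h(x)/x$ and integrating gives
$$P[S_hS]=\int_0^1\{q_0(v-xv')-\dot R\}\,h\,\frac{dx}{x}.\tag{S.6}$$
For $h=h_x$, the right side equals $v(x)-\mathcal A\dot R(x)$.

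(ii) We have $\dot R(0)=q_0(0)v(0)$ and $|\dot R(x)-\dot R(0)|\le C(|a|+\|v\|)P(0<X\le x)$. So, over bounded sets of $(a,v)$, the functions $\mathcal A\dot R$ are bounded and equicontinuous, and they equal $v(0)$ at 0. Thus $L_0$ is the identity plus a compact operator. By the Fredholm alternative, it suffices to prove injectivity. We do so in three steps.

*Regularity.* Suppose $v=\mathcal A\dot R$, and either $v(0)=0$ or $\kappa>2$. We claim that $v\in\mathcal H$. Put $w=v-v(0)$ and $e=\dot R-v(0)q_0$. We have $P[1_x|\partial_\theta g|]\le Cx$ and, when $\kappa>2$, $P[1_x|\partial_ug-s|]\le Cx$. Hence
$$|e(x)|\le Cx+CP[1_x|w(X)|],\qquad w=-v(0)x+\mathcal Ae.$$
For $t>0$ let $A_t=\sup_x|w(x)|/(x+t)^{3/4}$, which is finite. The operator $\mathcal A$ sends $(y+t)^{3/4}$ to at most $C(x+t)^{3/4}$. So $A_t\le C/x_0+CP(0<X\le x_0)A_t$ for every $x_0\in(0,1)$. Take $x_0$ small and let $t\downarrow0$. This gives $|w|+|e|\le Cx^{3/4}$, and therefore $|v'|=|w-e/q_0|/x\le Cx^{-1/4}$.

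*Orthogonality.* For such $v$ we have $\dot R=q_0(v-xv')$. By (S.6), $S(a,v)$ is orthogonal to $S(0,\tilde v)$ for every smooth $\tilde v$ with compact support in $(0,1)$. Hardy's inequality gives $PS(0,\tilde v)^2\le C\int\tilde v'^2$, so the orthogonality extends to all $\tilde v\in\mathcal H_0$. If also $L_1(a,v)=0$, then $S(a,v)\perp\mathcal T$ by (i).

*Injectivity of $S$.* If $S(a,v)=0$, then $\dot F$ is constant in $x$. Since $\dot F(1)=0$, writing $a=(a_b,a_\beta)$ we obtain
$$-(1-p)(1-x^r)\,a_b^\top W+rx^{r-1}v(x)+rx^r(\log x)\,a_\beta^\top Z\equiv0 .$$
On $\{Z\ne0\}$, taking $x=0$ gives $a_b^\top W=0$. Then $v=-x(\log x)a_\beta^\top Z$, so $v(0)=0$. On $\{Z=0\}$ we now get $a_b^\top W=0$ and $v=0$. By A1, $a=0$.

If $L_0(a,v)=0$, then $S(a,v)$ is orthogonal to itself, so $(a,v)=0$. The argument for $L_2(0,\cdot)$ is the same with $a=0$.

(iii) Note that $\psi=S(0,1-x)$ and $v_*-(1-x)\in\mathcal H_0$. So $S_*-\psi\in\mathcal T$, while $S_*\perp\mathcal T$. This proves the first assertion and gives $J=PS_*^2=P[\psi S_*]>0$. In the same way, $-P\dot\psi(0,v_\circ)=PS(0,v_\circ)^2>0$.

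Suppose $a_*=0$. If $v_*(x_1)=0$, then $\tilde v=v_*1_{[x_1,1]}$ lies in $\mathcal H_0$, and $S(0,\tilde v)=S_*1\{X>x_1\}$. Orthogonality forces $\tilde v=0$. Hence $v_*\ge0$. The intercept component of $\phi$ is $\gamma-p$, so $L_1(0,v_*)=0$ gives $P[(\partial_u\gamma)v_*(X)]=0$. But the integrand is nonnegative, and it is positive on $\{X=0,Z=0\}$. This is a contradiction. ∎

**Lemma 4:**

(i) Let $\hat a=\hat\theta-\theta_0$, $\hat v=\hat u-\mathrm{id}$ and $\Delta=|\hat a|+\|\hat v\|+n^{-1/2}$. Then $\|\hat R-R_0\|=O_p(\Delta)$ and
$$L(\hat a,\hat v)=P_n\sigma+o_p(\Delta).$$
If $\kappa>2$, also $P_n\psi(\hat\theta,\hat u_-)=P_n\psi+P\dot\psi(\hat a,\hat v)+o_p(\Delta)$.

(ii) Almost surely, if $u$ and $\tilde u$ are solutions at the same $\theta_n\to\theta_0$, then $v=u-\tilde u$ satisfies $\|L_2(0,v)\|=o(\|v\|)$.

**Proof:** (i) The function $g$ is continuously differentiable for $\theta$ near $\theta_0$ and $u\in[0,1]$. This gives the bound on $\hat R-R_0$. Integrating $d\{\hat u(y)/y\}$ over $(x,1]$ and using (S.2), we obtain the exact identity
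$$\hat v(x)=x\int_x^1\frac{\hat R-R_0}{\hat q\,y^2}\,dy-x\int_{(x,1]}\frac{(1-\omega)\,dN_n-dN}{\hat q\,y}.$$
The functions $y\mapsto x1\{y>x\}/\{y\hat q(y)\}$ have uniformly bounded variation, and they differ from $h_x$ by $o(1)$ uniformly. Hence, uniformly in $x$,
$$\hat v(x)=\mathcal A(\hat R-R_0)(x)-(P_n-P)[\delta h_x(X)]+o_p(\Delta).\tag{S.7}$$

Thus $\hat v/\Delta$ is bounded, and it is asymptotically equicontinuous on each $[x_0,1]$. For a fixed integrable function $f$ of the observation, it follows that
$$\sup_x\big|P_n[1_xf\hat v(X-)]-P[1_xf\hat v(X)]\big|=o_p(\Delta).\tag{S.8}$$
Indeed, $\hat v(X)$ is constant on $\{X=0\}$, the set $\{0<X\le x_0\}$ contributes little when $x_0$ is small, and on $[x_0,1]$ we can approximate $\hat v/\Delta$ by a step function on a fixed grid.

Now apply the mean value theorem to $g$, to $\phi$ and, if $\kappa>2$, to $\psi$. For $\delta=0$ their derivatives are bounded and uniformly continuous. For $\delta=1$ they are uniformly continuous away from $u=0$. By (S.5) they are also bounded by $O_p(1)(1+1\{Z\ne0\}X^{-j})$, where $j=1$ for $g$ and $\phi$, and $j=2$ for $\psi$. These envelopes are integrable on $\{\delta=1\}$.

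With (S.8), this gives the expansion for $\psi$, and also
$$\hat R(x)-R_0(x)=(P_n-P)[1_xg]+\dot R(x)+o_p(\Delta),$$
$$0=P_n\phi(\hat\theta,\hat u_-)=P_n\phi+P\dot\phi+o_p(\Delta).$$
Substituting the first of these into (S.7) completes the proof of (i).

(ii) By Lemmas 1 and 2, all jumps $\lambda$ and $\tilde\lambda$ tend to zero uniformly. At an event point, the decrease of $u/\tilde u$ divided by the decrease of $1/\tilde u$ is
$$u\,\frac{e^{-\lambda}-e^{-\tilde\lambda}}{1-e^{-\tilde\lambda}}=\frac{R-\tilde R}{q}\,\{1+o(1)\}.$$
Put $f=(R-\tilde R)/q_0$. Summing over the event points in $(x,1]$ gives
$$v(x)=\tilde u(x)\int_{(x,1]}f\,d(-1/\tilde u)+o(\|v\|).$$

The integrating measure has distribution function $\{1-\tilde u(x)/\tilde u(y)\}_+$, while the one defining $\mathcal A$ has $(1-x/y)_+$. Their difference tends to zero uniformly in $x$ and in $y\ge x_0$. The size and total variation of $f$ are $O(\|v\|)$. Its variation on $(0,x_0]$ is at most
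$$C\|v\|\{P_n(0<X\le x_0)+q_0(x_0)-q_0(0)\}.$$
Integration by parts therefore gives $v=\mathcal A(R-\tilde R)+o(\|v\|)$. The argument for (S.8) now gives $R-\tilde R=\dot R(0,v)+o(\|v\|)$. ∎

For $\kappa\le2$, put
$$c_\kappa=E[pG(0)1\{r=\kappa\}]>0,\qquad f_t=\frac{\delta(r-1)}{X+t},$$
both at $\theta_0$. For $\kappa<2$, also put $B=\pi\alpha/\sin(\pi\alpha)>1$.

**Lemma 5:** Let $t\downarrow0$. Let $u$ be any positive random function with $u(0)=\eta\to0$ in probability and $\|u-\mathrm{id}\|=O_p(\eta)$. Put $C_n(u)=P_n[(1-\delta)\{s(\theta_0,u_-)-s\}]$.

(i) If $\kappa<2$, then $Pf_0-Pf_t\sim\kappa c_\kappa Bt^\alpha$, $Pf_t^2=O(t^{\alpha-1})$ and $C_n(u)=\{\kappa c_\kappa+o_p(1)\}\eta^\alpha$.

(ii) If $\kappa=2$, then $Pf_0-Pf_t\sim2c_\kappa t\log(1/t)$, $Pf_t^2=O(\log(1/t))$ and $C_n(u)=O_p(\eta)$.

**Proof:** We have
$$Pf_0-Pf_t=E\int_0^1G(x)\,pr(r-1)\,\frac{t\,x^{r-2}}{x+t}\,dx .$$
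Substitute $x=ty$, and for $\alpha<1$ use $\int_0^\infty y^{\alpha-1}(1+y)^{-1}dy=\pi/\sin(\pi\alpha)$. Groups with $r>\kappa$ contribute terms of smaller order. The second-moment bounds follow from $Pf_t^2\le C\int_0^1x^\alpha(x+t)^{-2}dx$.

For $\delta=0$, the function $s$ is $\alpha$-Hölder in $u$ on bounded sets, and Lipschitz away from zero. This settles $C_n$ when $\alpha=1$. When $\alpha<1$, it shows that observations with $X>0$ contribute $o_p(\eta^\alpha)$. At $X=0$ the difference is $O(\eta)$ if $Z=0$, and $\{pr/(1-p)+o(1)\}\eta^{r-1}$ otherwise. Finally, $\Pr(X=0\mid W,Z)=(1-p)G(0)$. ∎

## S2. Proof of Theorem 2

**Part 1.** Work on the almost sure event of Lemmas 1, 2 and 4(ii). Suppose that along a subsequence there are two solutions $u\ne\tilde u$ at some $\theta_n\in\Theta_n$. A path is determined by its starting value, so we may assume that $v=u-\tilde u$ has $v(0)>0$. Lemmas 3(ii) and 4(ii) give $\|v-v(0)v_\circ\|=o(\|v\|)$. Hence $v/v(0)\to v_\circ$ uniformly, and eventually $v>0$ on a fixed interval $[0,x_0]$.

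On this interval $R\ge\tilde R$, so $\omega/u_-\le\tilde\omega/\tilde u_-$. Beyond $x_0$ these two quantities differ by $O(\|v\|/n)$. Thus $\mu(1)-\tilde\mu(1)\le o(v(0))$. Subtracting the two equations (S.4) gives
$$0\le o(1)-P_n\Big[\frac{\delta(r-1)}{u_-\tilde u_-}\,\frac{v(X-)}{v(0)}\Big]+P_n\Big[(1-\delta)\,\frac{\psi(\theta_n,u_-)-\psi(\theta_n,\tilde u_-)}{v(0)}\Big].$$

The first integrand is nonnegative for $X\le x_0$. Discard the range $X\le x_1$, let $n\to\infty$, and then let $x_1\downarrow0$. This shows that the lower limit of the first mean is at least $P[\delta(r-1)v_\circ(X)/X^2]$.

If $\kappa>2$, the second mean tends to $P[(1-\delta)(\partial_u\psi)v_\circ(X)]$. Hence $0\le P\dot\psi(0,v_\circ)$, contrary to Lemma 3(iii).

If $\kappa=2$, the first mean tends to infinity. The second stays bounded, because $(r-1)u^{r-2}$ is bounded for $c/n\le u\le1$ and $\theta\in\Theta_n$. This is again a contradiction.

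**Part 2.** Put $\varepsilon=(nc_\kappa)^{-1/\kappa}$ and $d_n=1/(n\varepsilon)=c_\kappa\varepsilon^\alpha$. Since $\kappa<2$, we have $\varepsilon+n^{-1/2}\log n=o(d_n)$. Fix $t>0$ and consider the path with $\eta=t\varepsilon$. We find the limit of $\{u(1)-1\}/d_n$ and show that it can change sign many times as $t$ varies. All estimates are uniform in $\theta\in\Theta_n$.

*Step 1: bounds on the path.* A censored observation raises $q$ by at most $C/n$. The $k$th event multiplies $q$ by $1+(r-1+\omega)/\{nR(x-)\}$. For large $n$ we have $nR(x-)\ge k$, because $nR(0)\ge cn\eta\to\infty$. By (S.1),
$$\sum_k\frac{r_k-1+\omega_k}{k}\le O_p(1)\,P_n[\delta1\{Z\ne0\}/X]+\sum_kk^{-2}=O_p(1).$$
So $q(1)=O_p(1)$, and (S.5) holds. Also $u\le C$ by (S.2).

*Step 2: reduction to a linear equation.* Put $w=u-\mathrm{id}-\eta$ and $D=q-q_0$. Choose $\nu$ with $(1-\alpha)/2<\nu<\min(1/2,1-\alpha)$. From (S.1), (S.2) and integration by parts,
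$$w(x)=-\int_0^x\frac Dq\,dy+\varrho(x),\qquad|\varrho(x)|\le O_p(n^{-1/2})(x+\eta)^\nu.\tag{S.9}$$

Replacing $\theta$ by $\theta_0$ in $P_n[1_xs(\theta,u_-)]$ costs $O_p(|\theta-\theta_0|)=o_p(d_n)$. So, for some $\tilde X$ between $u_-$ and $X+\eta$,
$$D(x)=U_n(x)+P_n[1_x\,\partial_us(\theta_0,\tilde X)\,w(X-)]+o_p(d_n),$$
where
$$U_n(x)=\mu(x)+P_n[1_xs(\theta_0,X+\eta)]-q_0(x).$$
By (S.3), the estimates in Lemma 5 and the VC bound, $\|U_n\|=O_p(d_n)$. On each $[x_0,1]$ we have $U_n-U_n(1)=O_p(\eta+n^{-1/2})=o_p(d_n)$.

By (S.5),
$$|\partial_us(\theta_0,\tilde X)|\le O_p(1)\{\delta(r-1)(X+\eta)^{-2}+(X+\eta)^{\alpha-1}\}.$$
Hence $\varrho$ contributes $O_p(n^{-1/2}\eta^{\alpha+\nu-1})$ to $D$. This is $o_p(d_n)$, by the choice of $\nu$ and because $n^{-1/2}\asymp\eta^{\kappa/2}$. We are left with
$$|D(x)|\le O_p(d_n)+O_p(1)\,P_n\Big[1\{0<X\le x\}(1+f_0)\sup_{y<X}|D(y)|\Big].$$
Since $Pf_0<\infty$, Gronwall's inequality gives $\|D\|=O_p(d_n)$.

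It follows that $\tilde X-X\to0$ uniformly, and that $d_n^{-1}\int_0^xD/q$ has Lipschitz constant $O_p(1)$. Arguing as for (S.8), with envelope $1+f_0$, we obtain
$$D+\mathcal VD=U_n+o_p(d_n),\qquad \mathcal VD(x)=P\Big[1\{0<X\le x\}\,\partial_us\int_0^X\frac{D}{q_0}\,dy\Big].$$

The Volterra operator $\mathcal V$ satisfies $\|\mathcal V^j\|\le C^j/j!$, so $1+\mathcal V$ is invertible. Let $D_*$ solve $D_*+\mathcal VD_*=1$. The bounds on $U_n$ show that both $\int_0^1|U_n-U_n(1)|$ and $\|\mathcal V\{U_n-U_n(1)\}\|$ are $o_p(d_n)$. Hence $\int_0^1|D-U_n(1)D_*|=o_p(d_n)$, and (S.9) gives
$$u(1)-1=-c_*U_n(1)+o_p(d_n),\qquad c_*=\int_0^1D_*/q_0\,dy.\tag{S.10}$$

*Step 3: $c_*\ne0$.* Put $v(x)=-\int_0^xD_*/q_0\,dy$. Then
$$d(xD_*+q_0v)=x\,dD_*+v\,dq_0=P[(X\partial_us+s)v(X);\,X\in dx].$$
Since $X\partial_us+s=\partial_ug$, this gives $\dot R(0,v)=xD_*+q_0v=q_0(v-xv')$. If $c_*=0$, then $v(1)=0$, so $v=\mathcal A\dot R(0,v)$. Lemma 3(ii) gives $v=0$. Then $D_*=0$ almost everywhere, while the equation for $D_*$ gives $D_*=1$. This is a contradiction.

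*Step 4: the limit process.* We have
$$U_n(1)=\mu(1)+(P_n-P)f_\eta-(Pf_0-Pf_\eta)+C_n(\mathrm{id}+\eta)+O_p(n^{-1/2}).$$
The points $X_i/\varepsilon$ of events with $r=\kappa$ converge to a Poisson process $\Pi$ on $(0,\infty)$ with intensity $\kappa y^\alpha dy$. In $(P_n-P)f_\eta/d_n$, the events with $r>\kappa$ or $X>y_0\varepsilon$ contribute variance at most $Cy_0^{\alpha-1}+o(1)$.

Use (S.3) and Lemma 5 for the other terms. Then, jointly for finitely many $t$,
$$\frac{U_n(1)}{d_n}\xrightarrow{D}H(t)=\frac1{2t}-\kappa(B-1)t^\alpha+\alpha\int_0^\infty\frac{\Pi(dy)-\kappa y^\alpha dy}{y+t}.$$

*Step 5: sign changes.* Splitting the integral at $y_0$ gives
$$H(t)=\frac1{2t}+\kappa t^\alpha-\kappa y_0^\alpha+\alpha\int_{(0,y_0]}\frac{\Pi(dy)}{y+t}+H_{y_0}(t).$$
The remainder $H_{y_0}$ is independent of the points in $(0,y_0]$, and $H_{y_0}(t)\to0$ in probability as $y_0\to\infty$.

Take any finite list $y_1,\dots,y_l>0$. Add $O(y_0^\kappa)$ points at $y_0$, choosing their number so that $\alpha\sum1/y=\kappa y_0^\alpha+O(1/y_0)$, where the sum runs over all the points. For this configuration, $H-H_{y_0}$ tends, as $y_0\to\infty$, to
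$$h(t)=\frac1{2t}+\kappa t^\alpha-\alpha\sum_{i=1}^l\frac{t}{y_i(y_i+t)}.$$
Every neighbourhood of a finite configuration in $(0,y_0]$ has positive probability. So, for any finite set of points $t_i$, the vector $(h(t_i))$ lies in the support of $(H(t_i))$.

Now place $\lceil4\kappa M^{2j\kappa}/\alpha\rceil$ points at $y=M^{2j}$, for $j=1,\dots,k$. After division by $t^\alpha$, the cluster at $y$ subtracts $\{4\kappa+o(1)\}(y/t)^\alpha/(1+y/t)$ from $h(t)$. As $M\to\infty$, it follows that for $1\le i\le2k$,
$$h(M^i)/M^{i\alpha}\to\kappa\ \text{ for odd }i,\qquad h(M^i)/M^{i\alpha}\to-\kappa\ \text{ for even }i.$$

Fix $M$ large. With positive probability, $H(M),\dots,H(M^{2k})$ alternate in sign and exceed 1 in absolute value. By (S.10) and the portmanteau theorem, with probability bounded away from zero, $u(1)-1$ alternates in sign at $\eta=M\varepsilon,\dots,M^{2k}\varepsilon$ for every $\theta\in\Theta_n$. Continuity in $\eta$ then gives at least $2k-1$ solutions. ∎

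## S3. Proof of Theorem 3

Lemmas 3(ii) and 4(i) give
$$(\hat a,\hat v)=\hat\eta\,(a_*,v_*)+L_0^{-1}P_n\sigma+o_p(\Delta),\qquad \Delta=O_p(\hat\eta+n^{-1/2}).\tag{S.11}$$
Let $\mathbb G$ be the $P$-Brownian bridge. Then $\sqrt n\,L_0^{-1}P_n\sigma$ converges in distribution to $(\mathcal N,w)=L_0^{-1}\mathbb G\sigma$, where $w$ is continuous and $w(0)=0$.

We first identify this limit. On continuous functions, a bounded linear functional $\mathcal F$ is integration against a finite signed measure. By Lemma 3(i), there is therefore some $\chi\in\mathcal T$ with
$$\mathcal F(\mathbb G\sigma)=\mathbb G\chi,\qquad P[\chi S(a,v)]=\mathcal F(L(a,v))\quad\text{for all }a\text{ and }v\in\mathcal H_0.\tag{S.12}$$
Apply this to the coordinates of $\mathcal N$. We get $\mathcal N=\mathbb G\chi$ with $P[\chi S(a,v)]=a$. Thus $\chi$ is orthogonal to $S(0,\mathcal H_0)$, so it is a matrix $A$ times the efficient score, and $AI^*$ is the identity. Hence $I^*$ is nonsingular and $\mathcal N\sim N(0,I^{*-1})$. It remains to find the behaviour of $\hat\eta$.

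**The case $\kappa>2$.** Put $\zeta_n=\sqrt n\{P_n\psi+P\dot\psi(L_0^{-1}P_n\sigma)\}$. By (S.12) and Lemma 3(i), $-P\dot\psi(\mathcal N,w)$ is $\mathbb G$ applied to the projection of $\psi$ on $\mathcal T$. So, jointly with the limit above, $\zeta_n\xrightarrow{D}\mathbb GS_*=\sqrt J\,\xi$. Since $S_*\perp\mathcal T$, the variable $\xi$ is independent of $\mathcal N$.

By (S.3) and Lemma 2, $\mu(1)=\{1+o(1)\}/(2n\hat\eta)$. Insert Lemma 4(i) and (S.11) into (S.4), and write $y_n=\sqrt n\,\hat\eta>0$. This gives
$$\frac{1+o_p(1)}{2y_n}+\zeta_n+o_p(1)-\{J+o_p(1)\}\,y_n=0 .$$
Solving the quadratic shows that $y_n=(\zeta_n+\sqrt{\zeta_n^2+2J})/(2J)+o_p(1)$. The stated limit now follows from (S.11).

The variable $Q$ is positive and nondegenerate, and $a_*\ne0$. So the limit has nonzero mean. By Cramér's decomposition theorem, it is not normal.

**The case $\kappa\le2$.** By (S.11), it suffices to show that $\hat\eta=o_p(n^{-1/2})$. Suppose not. Then for some $\epsilon>0$, along a subsequence, $\Pr(\hat\eta\ge\epsilon n^{-1/2})\ge2\epsilon$. Fix $\rho\in(0,1)$, chosen so that $B\rho^\alpha>1$ if $\kappa<2$.

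Both $v_*$ and $w$ are continuous at 0. So by (S.11) there is $x_0>0$ such that, for large $n$ in the subsequence, with probability at least $\epsilon$,
$$\hat\eta\ge\epsilon n^{-1/2}\quad\text{and}\quad\hat u(x)\ge x+\rho\hat\eta\ \text{ on }[0,x_0].$$
We argue on this event, where $\Delta$ and $\mu(1)$ are both $O_p(\hat\eta)$.

Since $\hat q(1)-q_0(1)=\hat R(1)-R_0(1)=O_p(\Delta)$, (S.2) gives
$$P_ns(\theta_0,\hat u_-)-Ps=O_p(\hat\eta).$$
Here replacing $\hat\theta$ by $\theta_0$ costs $O_p(\Delta)$, by (S.5). The events contribute at most $P_nf_{\rho\hat\eta}-Pf_0+O_p(\hat\eta)$ to the left side. The censored observations contribute $C_n(\hat u)+O_p(\hat\eta)$. Therefore
$$Pf_0-Pf_{\rho\hat\eta}\le(P_n-P)f_{\rho\hat\eta}+C_n(\hat u)+O_p(\hat\eta).\tag{S.13}$$

Let $t_n=\rho\epsilon n^{-1/2}$. The class $\{f_t:t\ge t_n\}$ is linearly ordered, hence VC, and has envelope $f_{t_n}$. By Lemma 5, $(P_n-P)f_{\rho\hat\eta}$ is
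$$O_p(t_n^{(1+\alpha)/2})=o_p(\hat\eta^\alpha)\ \text{ if }\kappa<2,\qquad O_p\big(t_n\sqrt{\log(1/t_n)}\big)=o_p\big(\hat\eta\log(1/\hat\eta)\big)\ \text{ if }\kappa=2.$$

Recall that $\hat\eta\to0$. If $\kappa<2$, divide (S.13) by $\kappa c_\kappa\hat\eta^\alpha$ to obtain $B\rho^\alpha\le1+o_p(1)$. If $\kappa=2$, divide it by $\hat\eta\log(1/\hat\eta)$ to obtain $2c_\kappa\rho\le o_p(1)$. Neither can hold on events of probability at least $\epsilon$. Hence $\sqrt n\,\hat\eta\to0$ in probability. ∎
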